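# Robust Adaptive MPC Using Order-Optimal Digital Compensation of Input-Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops an uncertainty compensation scheme for model predictive control (MPC) of constrained linear systems with $m$ inputs, a bounded unmatched disturbance, and a bounded matched uncertainty that is Lipschitz in time, state and control input. The Lipschitz constant $L$ in the input is arbitrary, and no monotonicity or small-gain condition is imposed. After one initial burst of probes, the compensator makes two updates per period $T$, one of which starts a short probe. As $T\to0$, the matched part of the tube has radius $O(T^2)$ if $L<1$, $O(T^2\log(1/T))$ if $L=1$ or $m=1<L$, and $O(T^{1+1/m})$ if $L>1$ and $m\ge2$. The existing uncertainty compensation-based MPC (UC-MPC) certifies order $T$ and requires $L=0$. All three orders are optimal among deterministic piecewise-constant compensators with the same average update rate. The guarantees assume known uncertainty bounds, exact state measurement, an input reserve slightly above the uncertainty bound and, if $L>0$, a rate-limited nominal input.

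## I. Introduction

Physical systems must respect state and input limits even when their models are inaccurate. **Tube MPC** [1] achieves this by planning for a nominal model and tightening the constraints by a bound on the deviation of the plant from that model. A smaller bound leaves more room for the planner.

**Uncertainty compensation** reduces the deviation by canceling part of the uncertainty. Building on [2], Tao, Zhao, Kolmanovsky and Hovakimyan [3] combined MPC with an $\mathcal L_1$ adaptive controller [4]. Their main result [3, Lemma 4] bounds each state and input deviation under a small-gain condition on the filter. Their sequel [5] adds a gain design for unmatched disturbances, recursive feasibility and nominal stability. In both works, the matched part of the bound is at least of order $T$, the estimation period. Moreover, the uncertainty cannot depend on the input, which excludes dead zones, loss of effectiveness and unknown coupling between actuators.

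**Integral sliding mode control** [6], [7] tolerates bounded input-dependent uncertainty, with accuracy $O(T)$ under sampling. For regular input-independent disturbances, accuracy $O(T^2)$ is classical [8], and lower bounds on sampled accuracy are known; see, e.g., [9]. Dynamic inversion [10] treats non-affine inputs but needs a nondegenerate control effectiveness.

Canceling an input-dependent uncertainty is a time-varying **fixed-point problem**. Tracking is well understood for contractions [11]. For a static map in dimension $m$, an $\epsilon$-approximate fixed point takes $O(m\log(1/\epsilon))$ evaluations if the map is nonexpansive in the $\infty$-norm [12], [13]. It takes $\Theta(\epsilon^{1-m})$ evaluations for general Lipschitz maps with $m\ge2$ [14], [15]. In a feedback loop, however, the map drifts during the search, and every evaluation disturbs the plant.

**Contribution:** We extend [3, Lemma 4] to matched uncertainties with any Lipschitz constant $L$ in the input, and we replace its order $T$ by

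$$
r(T)\triangleq\begin{cases}T^2,&L<1,\\ T^2\log(1/T),&L=1,\ \text{or } L>1,\ m=1,\\ T^{1+1/m},&L>1,\ m\ge2.\end{cases}\tag{1}
$$

The results have the following features:

- The bounds hold from $t=0$, with an input reserve arbitrarily close to the uncertainty bound. They require exact measurement, short probes and, for $L>0$, a rate-limited nominal input (Theorem 1).
- No deterministic piecewise-constant compensator with the same average update rate improves on (1), even if it watches the state continuously (Theorem 2(i)).
- For $L>1$, such a compensator cannot beat order $T$ if all its holds last at least $T$. Nonuniform updates are therefore necessary (Theorem 2(ii)).

The case $L<1$ is close to [8], [11], and the static searches we use are known. The main new results are the closed-loop construction and the matching lower bounds for $L\ge1$.

*Notations*: $\|\cdot\|$ is the vector or induced $\infty$-norm, and all Lipschitz constants refer to it. $\|\cdot\|_1$ is the sum of absolute entries, and $\mathbf e_i$ is the $i$th unit vector. $\operatorname{sat}_d$ clips each coordinate to $[-d,d]$, and $\operatorname{sgn}$ acts coordinatewise with $\operatorname{sgn}0=1$. The Pontryagin difference is $\ominus$, and $B^\dagger=(B^\top B)^{-1}B^\top$. Asymptotic statements refer to $T\to0$ with the plant and the uncertainty bounds fixed.

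## II. Problem Statement

Consider the system

$$
\dot x=Ax+B\big(u+f(t,x,u)\big)+B_uw(t),\qquad x(0)=x_0,\tag{2}
$$

with measured state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. The matrices are known, $B$ has full column rank, and $B_u^\top B=0$. The controller must enforce

$$
x(t)\in\mathcal X,\qquad u(t)\in\mathcal U,\qquad t\ge0,\tag{3}
$$

where $\mathcal X$ and $\mathcal U$ are given compact sets.

**Assumption 1.** The function $f$ is locally Lipschitz. There are known constants $b_j,l>0$ and $L_x,L\ge0$ such that, on $\mathbb R_+\times\mathcal X\times\mathcal U$,

$$
\begin{aligned}
|f_j(t,x,u)|&\le b_j,\qquad j=1,\dots,m,\\
\|f(t,x,u)-f(t',x',u')\|&\le l|t-t'|+L_x\|x-x'\|+L\|u-u'\|.
\end{aligned}\tag{4}
$$

The signal $w$ is measurable and takes values in a known box $\mathcal W$ centered at the origin. We write $b\triangleq\max_jb_j$.

*Remark 1.* The uncertainties of [3], [5] have $L=0$. A dead zone, $f=-\operatorname{sat}_d(u)$, has $L=1$. For $L>1$, the effective input $u+f$ may reverse direction locally, and a canceling input can vanish in one place and appear in another.

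## III. Overview of the Framework

We retain the architecture of [3]:

$$
u=v+u_{\rm a},\qquad v\triangleq K_xx+u_{\rm opt},\tag{5}
$$

where $A_m\triangleq A+BK_x$ is Hurwitz. Any such gain is allowed, including the one designed in [5]. The MPC generates $u_{\rm opt}$ for the nominal system

$$
\dot x_{\rm n}=A_mx_{\rm n}+Bu_{\rm opt},\qquad x_{\rm n}(0)=x_0,\qquad u_{\rm n}=K_xx_{\rm n}+u_{\rm opt}.\tag{6}
$$

The compensator generates $u_{\rm a}$ so that $x-x_{\rm n}\in\tilde{\mathcal X}$ and $u-u_{\rm n}\in\tilde{\mathcal U}$ for two precomputed boxes. The nominal constraint sets are

$$
\mathcal X_{\rm n}\triangleq\mathcal X\ominus\tilde{\mathcal X},\qquad\mathcal U_{\rm n}\triangleq\mathcal U\ominus\tilde{\mathcal U}.\tag{7}
$$

Our compensator stores a table of $2^m$ inputs. Each entry nearly cancels $f$ and leaves a small residual with a prescribed sign pattern. A relay selects the entry that opposes the accumulated residual, while one probe per period supplies the data for the next table.

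## IV. Compensator With Uniform Performance Bounds

Choose an accuracy $\epsilon$ and a margin $\mu$ with $0<\mu\le\epsilon\le b$. Set

$$
\beta_j\triangleq b_j+\mu,\qquad\mathcal U_{\rm a}\triangleq\prod_{j=1}^m[-\beta_j,\beta_j],\qquad\kappa\triangleq\mu+3(1+L)\epsilon,
$$

and let $\Pi$ be the coordinatewise projection onto $\mathcal U_{\rm a}$.

The **predictor** forms the integral sliding variable [6]

$$
s(t)\triangleq B^\dagger(x(t)-x_0)-\int_0^t\big(B^\dagger A_mx+u_{\rm opt}\big)\,dt'.
$$

Since $B^\dagger B_u=0$,

$$
\dot s=u_{\rm a}+\phi_t(u_{\rm a}),\qquad\phi_t(a)\triangleq f\big(t,x(t),v(t)+a\big).\tag{8}
$$

For each $\sigma\in\{-1,1\}^m$, we seek an approximate fixed point of

$$
F_t^\sigma(a)\triangleq\Pi\big(-\phi_t(a)-\kappa\sigma\big),\qquad a\in\mathcal U_{\rm a}.\tag{9}
$$

A **probe** at $a$ holds $u_{\rm a}=a$ on an interval $[t,t')$ and returns the reading

$$
\hat y=\Pi\Big(a-\frac{s(t')-s(t)}{t'-t}-\kappa\sigma\Big).\tag{10}
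$$

By (8), this is (9) with $\phi_t(a)$ replaced by its average over the probe.

The **search** is supplied by the next two lemmas. Define

$$
Q\triangleq\begin{cases}\lceil2m\log_2(12b/\epsilon)\rceil+1,&L\le1,\\ \lceil\log_2(32(1+L)b/\epsilon)\rceil,&L>1,\ m=1,\\ \lceil4m\,(16(1+L)b/\epsilon)^{m-1}\rceil,&L>1,\ m\ge2.\end{cases}\tag{11}
$$

**Lemma 1.** *There is a deterministic search that evaluates any $L$-Lipschitz map $F:\mathcal U_{\rm a}\to\mathcal U_{\rm a}$ at no more than $Q$ points and returns one of these points, $a$, with $\|F(a)-a\|\le\epsilon$.*

Up to constants, Lemma 1 is known [12], [15]. Probe readings are inexact and need not fit any $L$-Lipschitz map, so we repair them before passing them to the search. Let $(a^i,y^i)$ be the earlier repaired pairs of the same search. Given a reading $\hat y$ at $a$, the repaired value $y_j$ is the projection of $\hat y_j$ onto

$$
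\bigcap_i\big[\,y_j^i-L\|a-a^i\|,\ y_j^i+L\|a-a^i\|\,\big].\tag{12}
$$

**Lemma 2.** *For arbitrary readings in $\mathcal U_{\rm a}$, the repaired search ends within $Q$ evaluations. If every reading is within $\eta$ of the value of one $L$-Lipschitz map $F$, the output satisfies $\|F(a)-a\|\le\epsilon+\eta$.*

For $L>0$, let $\nu$ be a Lipschitz constant of $u_{\rm opt}$. For $L=0$, set $\nu=0$. Define

$$
\begin{aligned}
V&\triangleq\max_{x\in\mathcal X,\,u\in\mathcal U}\|Ax+Bu\|+\|B\|b+\max_{w\in\mathcal W}\|B_uw\|,\\
\lambda&\triangleq l+(L_x+L\|K_x\|)V+L\nu,\\
\tau&\triangleq\mu T/(4b),\qquad\Delta\triangleq2^mPT,\qquad\delta\triangleq(11+6L)\epsilon T,
\end{aligned}\tag{13}
$$

where $P=1$ if $L<1$ and $P=Q$ otherwise. The **sample time constraint** is

$$
\eta\triangleq\lambda\Delta\le\begin{cases}(1-L)\epsilon,&L<1,\\ \epsilon,&L\ge1.\end{cases}\tag{14}
$$

Before a table entry $a^\sigma$ is applied, it is rounded to

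$$
\bar a_j^\sigma\triangleq\begin{cases}-\sigma_j\beta_j,&\sigma_ja_j^\sigma\le-\beta_j+3\epsilon,\\ a_j^\sigma,&\text{otherwise}.\end{cases}\tag{15}
$$

The **control law** is Algorithm 1. Epoch $k\ge0$ is the interval $[t_k,t_{k+1})$ with $t_k=\tau+k\Delta$. It consists of $2^mP$ periods of length $T$.

> **Algorithm 1: Probing compensator**
>
> 1. Divide $[0,\tau)$ into $2^mQ$ equal probe slots. Run the repaired search for each $\sigma$ to obtain the first table $\{a^\sigma\}$.
> 2. At the start of each period, set $\sigma=\operatorname{sgn}s$ and hold $u_{\rm a}=\bar a^\sigma$ for time $T-\tau$. The rest of the period is a probe slot.
> 3. In each epoch, assign $P$ probe slots to each sign vector $\sigma$, independently of step 2. If $L<1$, probe at $a^\sigma$ and take the reading as the new entry. If $L\ge1$, run a fresh repaired search and take its output.
> 4. Apply $u_{\rm a}=0$ in unused slots. Install the new table at the end of the epoch.

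**Lemma 3.** *Let Assumption 1 and (14) hold, with $u_{\rm opt}$ $\nu$-Lipschitz if $L>0$. If $x(t)\in\mathcal X$ and $v(t)+\mathcal U_{\rm a}\subset\mathcal U$ on $[0,t^*]$, then Algorithm 1 gives $\|s(t)\|<\delta$ on $[0,t^*]$.*

For a row vector $c$, let

$$
\Gamma(c)\triangleq\|cB\|_1+\int_0^\infty\|cA_me^{A_mt}B\|_1\,dt,\qquad W(c)\triangleq\int_0^\infty\max_{w\in\mathcal W}|ce^{A_mt}B_uw|\,dt.
$$

Let $\tilde{\mathcal X}$ and $\tilde{\mathcal U}$ be the boxes centered at the origin with half-widths

$$
\begin{aligned}
\tilde\rho^i&\triangleq W(\mathbf e_i^\top)+\Gamma(\mathbf e_i^\top)\,\delta,\\
\tilde\rho_u^j&\triangleq b_j+\mu+W(\mathbf e_j^\top K_x)+\Gamma(\mathbf e_j^\top K_x)\,\delta.
\end{aligned}\tag{16}
$$

**Theorem 1.** *Consider (2) under Assumption 1, controlled by (5) and Algorithm 1 with $0<\mu\le\epsilon\le b$ and (14). Let $u_{\rm opt}$ be measurable, and $\nu$-Lipschitz if $L>0$. Suppose that $x_{\rm n}(t)\in\mathcal X_{\rm n}$ and $u_{\rm n}(t)\in\mathcal U_{\rm n}$ for all $t\ge0$. Then (3) holds and, for all $t\ge0$,*

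$$
x(t)-x_{\rm n}(t)\in\tilde{\mathcal X},\qquad u_{\rm a}(t)\in\mathcal U_{\rm a},\qquad u(t)-u_{\rm n}(t)\in\tilde{\mathcal U}.\tag{17}
$$

*For all sufficiently small $T$, one can choose $\epsilon\le b$ satisfying (14) with $\delta=O(r(T))$, uniformly in $\mu\in(0,\epsilon]$.*

The proofs of Lemmas 1–3 and Theorem 1 are given in the appendix.

*Remark 2.* The term $W(\mathbf e_i^\top)$ is the exact worst-case response to $w$ under the gain $K_x$, so it does not exceed the unmatched term in [3, Lemma 4]. The rest of that bound contains a constant $\gamma_1$. Since an $\mathcal L_1$ norm dominates the DC gain, the sample time constraints of [3], [5] imply

$$
\gamma_1>\|A_m^{-1}BB^\dagger A_e\|\;b_f\int_0^T\|e^{A_et}B\|\,dt,
$$

where $A_e$ and $b_f$ are the predictor matrix and uncertainty bound used there. For fixed $A_e$, the right side has order $T$ at every filter bandwidth. In contrast, $\delta=o(T)$ for every $L$.

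## V. Optimality of the Performance Bounds

A compensator is called *digital* if it keeps $u_{\rm a}$ constant between updates, updates finitely often on bounded intervals, and determines each update time and value deterministically from the state history up to that time. The interval between consecutive updates is a *hold*. There is no limit on amplitude, memory or computation.

To isolate the matched part of the tube, take $w=0$, $x_0=0$ and $u_{\rm opt}=0$, so that $x_{\rm n}=0$. Let $\mathcal F$ consist of the functions $f(t,u)$ that satisfy (4) on all of $\mathbb R_+\times\mathbb R^m$.

**Theorem 2.** *Fix $A$, $B$, $K_x$ and the constants in (4). There are $c_0,T_0>0$ such that the following statements hold in the setting above, for every $T\le T_0$ and every digital compensator.*

*(i) Suppose that, for each $f\in\mathcal F$, the number $R(t)$ of updates in $[0,t]$ satisfies $\limsup_{t\to\infty}R(t)/t\le2/T$. Then, for some $f\in\mathcal F$,*

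$$
\limsup_{t\to\infty}\|x(t)-x_{\rm n}(t)\|\ge c_0\,r(T).
$$

*(ii) If $L>1$ and every hold lasts at least $T$, the same conclusion holds with $c_0T$ in place of $c_0r(T)$.*

The proof is given in the appendix. Algorithm 1 is digital and has long-run update rate $2/T$, so Theorems 1 and 2 identify $r(T)$ as the optimal order.

*Remark 3.* The lower bounds persist after any transient. They cover event-triggered rules and zero-order-hold implementations of the compensator in [3]. They do not cover continuously varying $u_{\rm a}$, and they make no claim about the best attainable response to $w$.

## VI. Robust MPC via Probing Compensation

Offline, select $K_x,\nu,T,\epsilon,\mu$ satisfying (14) and compute the sets (7) from (16). Online, fix a horizon $T_f$ and an update period $t_\delta\in(0,T_f]$. At each MPC update time $t$, minimize a chosen cost over trajectories $(\bar x,\bar u)$ on $[0,T_f]$ subject to

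$$
\begin{gathered}
\dot{\bar x}=A_m\bar x+B\bar u,\qquad\bar u\text{ is }\nu\text{-Lipschitz},\qquad(\bar x,\bar u)(0)=(x_{\rm n},u_{\rm opt})(t),\\
\bar x\in\mathcal X_{\rm n},\qquad K_x\bar x+\bar u\in\mathcal U_{\rm n},\qquad A_m\bar x(T_f)+B\bar u(T_f)=0.
\end{gathered}\tag{18}
$$

Apply $\bar u$ as $u_{\rm opt}$ for time $t_\delta$. At $t=0$, the value $\bar u(0)$ is free. If $L=0$, the rate and initial conditions on $\bar u$ are omitted.

**Corollary 1.** *Let Assumption 1 and (14) hold, and let (18) be feasible at $t=0$. If a feasible plan is applied at each update, then (18) remains feasible, and the closed loop with Algorithm 1 satisfies (3) and (17).*

*Proof.* The usual shifted plan, extended by its terminal steady state, is feasible at the next update because (6) contains no uncertainty. The concatenated input satisfies the hypotheses of Theorem 1. ∎

## VII. Design Case Study

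We evaluate the design formulas on the F-16 model of [3]. The figures below are calculated bounds, not simulation results.

The data in [3] give $m=2$, $L=0$, $(b_1,b_2)=(4.32,1.62)$, $l=1.81$, $L_x=1.44$ and $V<809$, so $\lambda<1167$. The choice $T=10^{-4}$ s, $\epsilon=0.47$, $\mu=0.02$ satisfies (14). It yields $\delta=5.17\times10^{-4}$, bounds $(4.34,1.64)$ on $u_{\rm a}$, and $\tau\approx1.2\times10^{-7}$ s.

The design in [3] is certified at $T=10^{-7}$ s, with filter bandwidth $200$ and bounds $(4.34,1.65)$ on $u_{\rm a}$. Its counterpart of $\delta$, the $\mathcal L_1$-norm bound on the integrated residual of the reference system, is $b/200=2.16\times10^{-2}$.

Now add an unknown dead zone of half-width at most $0.5$ deg to each input, and take $\nu=100$ deg/s. Then $L=1$, $b=4.82$ and $\lambda<1.53\times10^4$. With $T=10^{-6}$ s and $\epsilon=2$, we have $Q=21$, (14) holds, and $\delta=3.4\times10^{-5}$. The margin $\mu=0.02$ then calls for $\tau\approx10^{-9}$ s. Such probes rely on the ideal sensing and actuation in (2) and would not be realizable on an aircraft.

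## VIII. Conclusion

We extended the UC-MPC performance bounds to Lipschitz matched uncertainties that depend on the control input. Under exact measurement and a rate-limited nominal input, the best matched tube radius for deterministic digital compensation has the order (1), with a transition at $L=1$. The constants are conservative and grow exponentially with $m$. Measurement noise, actuator dynamics and computation delay remain to be treated.

## Appendix

We begin with an auxiliary lemma for the lower bounds. An *inspection* of a map $G:\mathbb R^m\to[-1,1]^m$ at $z$ reveals its restriction to $z+[-1,1]^m$. A family of such maps is *$q$-evasive* if, for every deterministic adaptive procedure making at most $q$ inspections, some member has $\|G(z)\|=1$ at every inspected point $z$.

**Lemma 4.** *Let $N\ge8$ be an integer.*

*(a) The family $\{\operatorname{sat}_1(z_1-k)\mathbf e_1:\ k\in4\mathbb Z\cap[0,2N-1]\}$ is $q$-evasive for $q=\lfloor\log_2N\rfloor-2$.*

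*(b) Let $m\ge2$ and $q=\lfloor N^{m-1}/(m3^{m+1})\rfloor$. There is a $q$-evasive family of $\Lambda$-Lipschitz maps with $G(z)=z/\|z\|$ for $\|z\|\ge2N$, where $\Lambda$ depends only on $m$.*

Part (b) is a version of the hidden-path bounds of [14], [15] with the boundary behavior needed here. Its adversary follows the separator idea of [19].

*Proof.* (a) At most one remaining candidate $k$ has $|z_1-k|<2$. Every other candidate is constant, equal to $\mathbf e_1$ or $-\mathbf e_1$, on the inspected cube. Answering with the more frequent sign keeps at least $(J-1)/2$ of $J$ candidates. Initially $J\ge N/2\ge2^{q+1}$, so a candidate survives $q$ inspections.

(b) *Topological facts.* Let $C=[-\frac12,\frac12]^m$ and $\mathbb S=\{y:\|y\|=1\}$, and fix $p\in\mathbb S$. By Hopf's theorem [20], maps $\partial C\to\mathbb S$ of equal degree are homotopic. In particular, a map of degree zero extends to a map $C\to\mathbb S$.

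For Lipschitz data, the homotopy or extension can be chosen Lipschitz. Indeed, subtract a Lipschitz $\mathbb R^m$-valued extension of the boundary data, approximate the difference uniformly by a Lipschitz function vanishing on the boundary, add back, and normalize.

For each facet $\Phi$ of $C$, fix a Lipschitz map $\theta_\Phi:\partial C\to\mathbb S$ of degree one that equals $p$ outside the relative interior of $\Phi$. Let $\Phi_0$ be the facet $z_1=-\frac12$. Fix a Lipschitz homotopy $H$ with $H(0,\cdot)=\theta_{\Phi_0}$ and $H(1,y)=2y$.

*The family.* The cells $y+C$, $y\in\{0,\dots,N-1\}^m$, tile a cube $D$. Call two cells adjacent if they share a facet. Each simple path of cells starting at $C$ defines a map $G$ as follows.

The *entrance* of the first cell is $\Phi_0$, and the entrance of each later cell is the facet shared with its predecessor. On each entrance, let $G$ be the translate of the corresponding $\theta_\Phi$. On all other facets, let $G=p$. Adjacent cells induce opposite orientations on their common facet. Hence the boundary map of every cell has degree zero, except for the last cell of the path.

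Extend $G$ into the last cell with values in $[-1,1]^m$, and into all other cells with values in $\mathbb S$. Use one fixed Lipschitz extension for each boundary pattern. The number of patterns depends only on $m$. Outside the interior of $D$, set

$$
G(z)=H\Big(\chi(z),\frac{z}{2\|z\|}\Big),
$$

where $\chi(z)$ is $\|z\|/N-1$ clipped to $[0,1]$.

On $\partial D$ we have $\chi=0$, and $z/(2\|z\|)$ lies in the relative interior of $\Phi_0$ only if $z$ does. The two definitions therefore agree. Both $\chi$ and $z/(2\|z\|)$ are $2$-Lipschitz on $\|z\|\ge\frac12$. Splitting line segments at cell boundaries shows that $G$ has a Lipschitz constant depending only on $m$. Also, $\|G\|=1$ outside the interior of the last cell.

*A large component.* Join each ordered pair of cells by the route that adjusts coordinates $1,\dots,m$ in order. For a given cell to lie on the $i$th leg, $m-1$ of the $2m$ endpoint coordinates must take prescribed values. Each cell thus lies on at most $mN^{m+1}$ of the $N^{2m}$ routes. If at most $N^{m-1}/(3m)$ cells are marked, at least two thirds of the routes avoid them. The unmarked cells then have a connected component $K$ containing more than half of all cells.

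*The adversary.* The part of $D$ revealed by an inspection is covered by at most $3^m$ cells, which we mark. By the choice of $q$, the component $K$ always exists. We maintain a simple path that meets $K$ exactly in its last cell, starting with the path consisting of $C$.

After new cells are marked, the new large component $K'$ intersects $K$ and hence lies in $K$. Extend the path by a shortest path within $K$ from its last cell to $K'$, and answer using the resulting map. This preserves the invariant. It changes $G$ only on previously unmarked cells and on facets between them, so all earlier answers remain valid. The last cell is never marked, which proves the claim. ∎

### A. Proof of Lemma 1

*Case $L\le1$.* We use the pyramid halving of [12] and the volume argument of [13]. The choice of query by minimizing a total distance also appears in [16].

Let $\gamma=\epsilon/(4b)$ and $E(a)=(1-\gamma)F(\Pi a)$ on $\mathbb R^m$. Since $\beta_j\le2b$, this contraction is within $\epsilon/2$ of $F\circ\Pi$, and its fixed point satisfies $\|a^*\|\le2b$.

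Start with $S=[-4b,4b]^m$. At each step, let $a$ minimize $\int_S\|y-a\|\,dy$. The pyramids $\mathcal P_j^\pm=\{y:\pm(y_j-a_j)=\|y-a\|\}$ partition $\mathbb R^m$ up to a null set. Differentiating in $a_j$ shows that $S\cap\mathcal P_j^+$ and $S\cap\mathcal P_j^-$ have equal volume.

Evaluate $F(\Pi a)$. If $\|E(a)-a\|\le\epsilon/2$, return $\Pi a$, since

$$
\|F(\Pi a)-\Pi a\|\le\|F(\Pi a)-a\|\le\epsilon.
$$

Otherwise $\|a-a^*\|>\epsilon/4$. For each $j$, remove $\mathcal P_j^+$ from $S$ if $E_j(a)\le a_j$, and remove $\mathcal P_j^-$ if not. This halves the volume. Every removed point $y$ satisfies

$$
\|a-a^*\|-\|y-a^*\|\le\|y-a\|\le\|y-E(a)\|\le\|y-a^*\|+(1-\gamma)\|a-a^*\|,
$$

so $\|y-a^*\|>\epsilon^2/(32b)$. The cube of that radius around $a^*$ thus remains in $S$. There are at most $m\log_2(128b^2/\epsilon^2)\le Q-1$ halvings.

*Case $L>1$.* We use divide and conquer as in [15], with Kuhn's labeling [17]. Let $N$ be the least power of two with $N\ge4(1+L)b/\epsilon$. Divide $\mathcal U_{\rm a}$ into $N^m$ equal cells, and take the standard triangulation of this grid. Label a vertex $a$ by the least $j$ such that $F_j(a)<a_j$ or $a_j=\beta_j$, and by $m+1$ if there is no such $j$. A simplex is *complete* if it carries all labels.

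In any sub-box, the number of complete simplices has the parity of the number of boundary $(m-1)$-simplices labeled $\{1,\dots,m\}$. This follows by counting such faces in each simplex, since interior faces are counted twice.

For the whole box, label $j$ is absent on the facet $a_j=-\beta_j$, and labels above $j$ are absent on the facet $a_j=\beta_j$. Only the facet $a_m=\beta_m$ contributes, and it carries a labeling of the same type in dimension $m-1$. By induction, the number of complete simplices is odd.

Evaluate all boundary vertices. Then repeatedly evaluate the $m$ mid-planes of the current box and pass to a sub-box with odd parity. This ends at a cell with evaluated vertices that contains a complete simplex.

The vertex $a$ labeled $m+1$ has $F_j(a)\ge a_j$ for all $j$. The vertex $a'$ labeled $j$ has $F_j(a')\le a'_j$ and $\|a-a'\|\le4b/N$. Hence $0\le F_j(a)-a_j\le4(1+L)b/N\le\epsilon$. The number of evaluations is at most

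$$
2m(N+1)^{m-1}+m\sum_{i=1}^{\log_2N}(2^i+1)^{m-1}.
$$

This equals $2+\log_2N$ for $m=1$ and is at most $4m(2N)^{m-1}$ otherwise. Since $N<8(1+L)b/\epsilon$, it is at most $Q$. ∎

### B. Proof of Lemma 2

Suppose inductively that the earlier repaired pairs are $L$-Lipschitz and have values in $\mathcal U_{\rm a}$. The intervals in (12) then intersect pairwise, and each meets $[-\beta_j,\beta_j]$. Their intersection $I$ is therefore nonempty and meets $[-\beta_j,\beta_j]$.

Projecting a point of an interval $J$ onto an interval that meets $J$ gives a point of $J$. Thus $y\in\mathcal U_{\rm a}$, and (12) preserves the Lipschitz property. By coordinatewise Lipschitz extension [18] followed by $\Pi$, the repaired data always agree with an $L$-Lipschitz self-map of $\mathcal U_{\rm a}$. By Lemma 1, the search ends within $Q$ evaluations at a pair with $\|y-a\|\le\epsilon$.

Now suppose that the readings are $\eta$-accurate and, inductively, that $\|y^i-F(a^i)\|\le\eta$. Each interval in (12) meets $J=[F_j(a)-\eta,F_j(a)+\eta]$, and hence so does $I$. As $\hat y_j\in J$, we get $y_j\in J$. The output therefore satisfies $\|F(a)-a\|\le\epsilon+\eta$. ∎

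### C. Proof of Lemma 3

All times below lie in $[0,t^*]$.

*Drift.* Since $u_{\rm a}\in\mathcal U_{\rm a}$, we have $u\in\mathcal U$ and $\|\dot x\|\le V$. For $a\in\mathcal U_{\rm a}$, (4) shows that $\phi_t(a)$ is bounded by $b_j$ in coordinate $j$, is $L$-Lipschitz in $a$, and is $\lambda$-Lipschitz in $t$. The map $F_t^\sigma$ has the same Lipschitz constants. A reading at $a$ is consequently within $\eta$ of $F_t^\sigma(a)$ for every $t$ in the closed epoch, or start-up interval, containing the probe.

*Table accuracy.* Fix $\sigma$, let $a^{(k)}$ be its entry in epoch $k$, and put $\varrho_k=\|F_{t_k}^\sigma(a^{(k)})-a^{(k)}\|$. If $k=0$ or $L\ge1$, Lemma 2 gives $\varrho_k\le\epsilon+\eta\le2\epsilon$.

If $L<1$, then $a^{(k+1)}$ is within $\eta$ of both $F_{t_k}^\sigma(a^{(k)})$ and $F_{t_{k+1}}^\sigma(a^{(k)})$. By induction and (14),

$$
\varrho_{k+1}\le\eta+L\|a^{(k+1)}-a^{(k)}\|\le\eta+L(\eta+\varrho_k)\le2(1-L)\epsilon+2L\epsilon=2\epsilon.
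$$

Allowing for drift during the epoch, the current entry $a$ always satisfies

$$
\|F_t^\sigma(a)-a\|\le3\epsilon.\tag{19}
$$

*Sign of the residual.* We claim that the rounded entry $\bar a$ satisfies

$$
-(10+6L)\epsilon\le\sigma_j\big(\bar a_j+\phi_{t,j}(\bar a)\big)\le-\mu.\tag{20}
$$

By symmetry, take $\sigma_j=1$. Put $y=-\phi_{t,j}(a)-\kappa$. Since $y<\beta_j$, we have $F_{t,j}^\sigma(a)=\max\{y,-\beta_j\}$. Since $\|\bar a-a\|\le3\epsilon$ and $a_j\ge y-3\epsilon$,

$$
\bar a_j+\phi_{t,j}(\bar a)\ge-\kappa-3\epsilon-3(1+L)\epsilon\ge-(10+6L)\epsilon.
$$

If $\bar a_j=-\beta_j$, the upper bound follows from $\phi_{t,j}\le b_j$. Otherwise $\bar a_j=a_j>-\beta_j+3\epsilon$, and (19) forces $F_{t,j}^\sigma(a)=y$. Then

$$
\bar a_j+\phi_{t,j}(\bar a)\le-\kappa+3\epsilon+3L\epsilon=-\mu.
$$

*Invariance.* Let $M=(11+6L)\epsilon(T-\tau)<\delta$. We always have $|\dot s_j|\le3b$, and $\tau\le T/4$. During start-up or a later probe slot, $s_j$ therefore moves by at most $3b\tau\le\mu(T-\tau)$. In particular, $\|s\|\le M$ on $[0,\tau]$.

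Suppose that a period starts with $\|s\|\le M$, so that $\sigma_js_j\in[0,M]$. By (8) and (20), $\sigma_js_j$ decreases monotonically during the long hold, by a total between $\mu(T-\tau)$ and $(10+6L)\epsilon(T-\tau)$. The following probe moves it by at most $\mu(T-\tau)\le\epsilon(T-\tau)$. It thus stays in $[-M,M]$ throughout the period, and induction completes the proof. ∎

### D. Proof of Theorem 1

The error $\tilde x=x-x_{\rm n}$ satisfies $\dot{\tilde x}=A_m\tilde x+B\dot s+B_uw$, with $\tilde x(0)=0$ and $s(0)=0$. Integration by parts gives

$$
\tilde x(t)=Bs(t)+\int_0^te^{A_m(t-t')}\big(A_mBs(t')+B_uw(t')\big)\,dt'.
$$

Suppose that $\|s\|\le\delta$ on $[0,t^*]$. Then $|c\tilde x|\le\Gamma(c)\delta+W(c)$ on that interval for every row vector $c$. Hence $\tilde x\in\tilde{\mathcal X}$ and $K_x\tilde x+\mathcal U_{\rm a}\subset\tilde{\mathcal U}$. Since $v=u_{\rm n}+K_x\tilde x$, (7) gives $x\in\mathcal X$ and $v+\mathcal U_{\rm a}\subset\mathcal U$. Lemma 3 now yields $\|s(t^*)\|<\delta$.

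By continuity, $\|s\|$ never reaches $\delta$. The state stays in the compact set $\mathcal X$, so the solution exists for all time, and (3) and (17) follow.

It remains to choose $\epsilon$. If $L<1$, take $\epsilon=2^m\lambda T/(1-L)$. In the second case of (1), $Q\le C_1\log(1/T)$ for $T\le\epsilon\le b$ and small $T$, so take $\epsilon=\max\{1,2^m\lambda C_1\}\,T\log(1/T)$. In the third case, $Q\le C_2\epsilon^{1-m}$, so take $\epsilon=(2^m\lambda C_2T)^{1/m}$. The constants $C_1,C_2$ depend only on $m,L,b$. For small $T$, each choice satisfies $\epsilon\le b$ and (14), and gives $\delta=O(r(T))$. ∎

### E. Proof of Theorem 2

Write $g(t,u)=u+f(t,u)$ and

$$
c_1=2\|B^\dagger\|+\|B^\dagger A\|+(1+L)\|K_x\|,\qquad d=\tfrac12\min_jb_j.
$$

Suppose that $u_{\rm a}=a$ on an interval $I$ of length at most one. Integrating $B^\dagger(\dot x-Ax)=g(t,a+K_xx)$, and using that $g$ is $(1+L)$-Lipschitz in $u$, gives

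$$
\Big\|\int_Ig(t,a)\,dt\Big\|\le c_1\sup_I\|x\|.\tag{21}
$$

Throughout, $T\le1$ is sufficiently small.

*Part (i), $L<1$.* Let $f=\alpha(t)\mathbf e_1$, where $\alpha$ is a triangular wave between $0$ and $lT$ with linear pieces of length $T$. By the rate bound, infinitely many pieces contain at most two updates in their interior. Each such piece contains an interval of length $T/3$ on which $u_{\rm a}$ is constant. The integrals of $g_1(t,a)$ over its two halves differ by $lT^2/36$. By (21), $\sup\|x\|\ge lT^2/(72c_1)$ on that interval.

*Part (i), $L\ge1$.* We choose a family from Lemma 4 as follows:

- In the second case of (1), use family (a), with $\vartheta=1$ and $N=\lfloor T^{-1/2}\rfloor$.
- In the third case, use family (b), with $\vartheta=\min\{1,(L-1)/\Lambda\}$ and $N=\lfloor(\vartheta d/(lT))^{1/m}\rfloor$.

With the corresponding $q$, set

$$
h=\frac d{2N},\qquad\zeta=\frac{lTq}7,\qquad\delta_0=\frac{\zeta T}{8c_1}.
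$$

For small $T$, we have $q\ge1$, $\zeta\le\vartheta h$, $\|K_x\|\delta_0\le h$ and $\delta_0=\Theta(r(T))$.

Divide time into rounds of length $3\zeta/l$. In each round, choose a member $G$ of the family and set

$$
f(t,u)=-\operatorname{sat}_d(u)+\alpha(t)\,G(u/h).\tag{22}
$$

Here $\alpha$ rises linearly from $0$ to $\zeta$ in the first third of the round, stays at $\zeta$ in the second, and returns linearly to $0$ in the last.

Any sequence of choices gives $f\in\mathcal F$. Indeed, $\|f\|\le d+\zeta\le2d$, and $f$ is $l$-Lipschitz in time. For family (a), each $f_j$ depends only on $u_j$ and has slopes in $[-1,0]$. For family (b), the Lipschitz constant in $u$ is at most $1+\zeta\Lambda/h\le L$.

During the middle third,

$$
\|G(a/h)\|=1\quad\Longrightarrow\quad\|g(t,a)\|\ge\zeta.\tag{23}
$$

For family (a), this holds because $a_1-\operatorname{sat}_d(a_1)$ is zero or has the sign of $G_1(a/h)$. For family (b), $g=\zeta G(a/h)$ when $\|a\|\le d$. When $\|a\|>d$, we have $G(a/h)=a/\|a\|$, and a largest coordinate of $a$ gives (23).

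We claim that, whatever the preceding rounds were, some $G$ forces either $\sup\|x\|>\delta_0$ or at least $q$ updates in the current round.

Suppose not. For every $G$, at most $q$ holds then meet the round, and $\|K_xx\|\le h$ throughout it. During a hold with value $a$, the argument $u/h$ stays in $a/h+[-1,1]^m$. By uniqueness of solutions, two maps that agree on the cubes of the first $k$ holds produce the same trajectory through those holds, and hence the same next value. The closed loop thus defines a deterministic procedure with at most $q$ inspections.

By Lemma 4, some $G$ has $\|G(a/h)\|=1$ for every held value. The middle third has length $qT/7$, so one value is held there on an interval of length $T/7$, during which $g(t,a)$ is constant. Then (21) and (23) give $\zeta T/7\le c_1\delta_0=\zeta T/8$, a contradiction.

Choose such a $G$ in every round. If only finitely many rounds had $\sup\|x\|>\delta_0$, the long-run update rate would be at least $ql/(3\zeta)=7/(3T)>2/T$. Hence $\limsup_{t\to\infty}\|x\|\ge\delta_0$.

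*Part (ii).* Now set $h=d/13$, $\zeta=h\min\{1,L-1\}$ and $\delta_0=\zeta T/(2c_1)$, and let $T\le\zeta/l$. Take

$$
f(t,u)=-\operatorname{sat}_d(u)+\zeta\,\psi(t,u_1/h)\,\mathbf e_1.
$$

Let $S_k(z)=\operatorname{sat}_1(z-k)$. For $k\in\{8,12\}$, let $Z_k$ equal $S_0$ on $z\le2$, equal $S_k$ on $z\ge4$, and be affine in between.

A round now has five stages, each of length $2\zeta/l\ge2T$. In scenario $0$, $\psi=S_0$ throughout. In scenario $k\in\{8,12\}$, the profile $\psi$ does the following:

1. It rests at $S_0$.
2. It moves linearly to $Z_k$.
3. It moves linearly to $S_k$.
4. It rests at $S_k$.
5. It returns linearly to $S_0$.

All profiles are $1$-Lipschitz and bounded by one, so any sequence of scenarios gives $f\in\mathcal F$.

Fix the preceding rounds, and suppose that $\|x\|\le\delta_0$ during the current round in all three scenarios. Write $z=a_1/h$ for a held value $a$, so that $|u_1/h-z|\le1$. Every profile equals $\operatorname{sgn}z$ for $|z|\ge13$, and therefore $|\psi(t,z)|=1$ implies $|g_1(t,a)|\ge\zeta$. By (21), we obtain the following restriction.

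$(*)$ No value is held for time $T$ within the round while $\psi(t,z)$ stays equal to $1$, or stays equal to $-1$.

In scenario $0$, $(*)$ shows that every hold meeting the closed stage 2 has $|z|<1$. Through stage 2, the three profiles agree on $(-\infty,2]$. The three trajectories and held values therefore coincide through that stage.

In stages 3 and 4, the profiles of scenarios $8$ and $12$ agree on $(-\infty,7]$. These two trajectories thus coincide until a value with $z\ge6$ is selected. Suppose that this happens no later than the midpoint of stage 4. In both scenarios, the value is then held for time $T$ while $\psi(t,z)=S_k(z)$. At least one of $|S_8(z)|$ and $|S_{12}(z)|$ equals one, contradicting $(*)$. Otherwise, the hold active at that midpoint has $z<6$. It covers an interval of length $T$ in stage 4, on which $\psi(t,z)=-1$. This also contradicts $(*)$.

In every round, some scenario therefore gives $\sup\|x\|>\delta_0$. Choosing it each time yields $\limsup_{t\to\infty}\|x\|\ge\zeta T/(2c_1)$, where $\zeta$ does not depend on $T$. ∎
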